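# The Possible Shapes of the Stopping Redundancy Hierarchy of Binary Linear Codes

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a binary linear $[n,k,d]$ code and $1\le l\le d$, the $l$-th stopping redundancy $\rho_l$ is the least number of rows in a parity-check matrix with no stopping set of size below $l$. The sequence $\rho_1,\dots,\rho_d$ is nondecreasing, and the probabilistic method gives $\rho_l\le 2^{l-1}\rho_1$. We show that, if the length is unrestricted, these are the only constraints, up to a factor $O(d^4)$. In particular, the largest possible ratio $\rho_{l+1}/\rho_l$ is $2^l$, up to a factor polynomial in $l$. Exponential jumps also occur in asymptotically good codes. We construct such codes with $\rho_{d-1}=n-k$ and $\rho_d=2^{\Omega(n)}$. For every fixed $\varepsilon>0$, we construct others with $\rho_{d-1}\le 2^{\varepsilon d}$ and $\rho_d\ge 2^{(1-\varepsilon)d}$.

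## I. Introduction

On the binary erasure channel, iterative decoding fails exactly when the erased positions contain a *stopping set* [1]. Small stopping sets can be removed by adjoining dependent rows to the parity-check matrix, at the price of a more complex decoder. The stopping redundancy hierarchy records this price for each number of erasures.

Let $\mathcal C$ be a binary linear $[n,k,d]$ code. Denote $r=n-k$ and $[n]=\{1,\dots,n\}$. A parity-check matrix of $\mathcal C$ is any matrix whose rows span $\mathcal C^\perp$.

**Definition 1.** A binary vector *covers* a set $\mathcal S$ of positions if it has exactly one nonzero entry in $\mathcal S$. A *stopping set* of a matrix is a nonempty set covered by none of its rows. The least size of such a set is the *stopping distance*.

**Definition 2** ([2], [3]). For $1\le l\le d$, let $\rho_l(\mathcal C)$ be the least number of rows in a parity-check matrix of $\mathcal C$ with stopping distance at least $l$. The sequence $(\rho_1,\dots,\rho_d)$ is the *stopping redundancy hierarchy* of $\mathcal C$.

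The hierarchy is nondecreasing, and $\rho_1=\rho_2=\rho_3=r$ when $d\ge3$ [2, Theorem 3]. Probabilistic upper bounds were developed in [3]–[8]. In particular, Lemma 4.1 and Theorem 4.2 of [5] give, for $1\le l<d$,
$$
\rho_{l+1}\le \frac{l\,r}{-\log_2(1-l\,2^{-l})}\le 2^{l}\rho_1 . \tag{1}
$$

Yakimenka and Skachek [7] refine the probabilistic method by fixing some rows in advance, and they tabulate their bounds along the whole hierarchy. For the $[48,24,12]$ quadratic residue code, the last four values are $514$, $978$, $1856$ and $3515$. Each further erasure roughly doubles the bound. Must the hierarchy itself grow so gradually? More generally, *which sequences are stopping redundancy hierarchies?*

The closest earlier question is that of Hehn *et al.* [3], who ask whether a slight reduction of the stopping distance can save many rows. Etzion [9] shows that $\rho_4=2\rho_3-3$ for the extended Hamming codes. If a family of codes and the family of their duals are both asymptotically good, then $\rho_d$ is exponential in $n$ [2, Corollary 6]. The same counting argument, however, makes $\rho_{\lceil d/2\rceil}$ exponential as well [3, Theorem 3.2]. We know of no earlier example of a superpolynomial gap between consecutive terms.

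In this work, we determine the possible hierarchies up to a factor $150d^4$, using codes of exponential length (Theorem 1). We then turn to codes whose rate and relative distance are bounded away from zero. Such a code can need no redundant row for stopping distance $l$, and exponentially many for $l+1$ (Theorem 2). Moreover, all but an arbitrarily small fraction of the exponent in (1) can be gained in the last step (Theorem 3).

## II. General Theorem

We begin with direct sums. The upper bound below is essentially [2, Theorem 7].

**Lemma 1.** *If the codes $\mathcal C_i$ have minimum distance at least $l$, then*
$$\max_i\rho_l(\mathcal C_i)\le\rho_l\Big(\bigoplus_i\mathcal C_i\Big)\le\sum_i\rho_l(\mathcal C_i).$$

*Proof.* A block-diagonal matrix gives the upper bound. For the lower bound, restrict a parity-check matrix of the sum to the positions of $\mathcal C_i$. This gives a parity-check matrix of $\mathcal C_i$, and the stopping distance does not decrease. ∎

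Next, we construct codes whose hierarchy is, up to polynomial factors, a single step of prescribed position and height. The sets $F_j$ below form a random selective family, as in [10]. Step 2 develops the parity argument of [5, Lemma 4.1].

**Lemma 2.** *Let $1\le b\le l\le d\le s$ be integers with $d\ge4$, and let $t=30ds$. There is a code of length $l\,2^{6s}$ and minimum distance greater than $d$ such that*
$$
\rho_l\le tl,\qquad \rho_{l+1}>\frac{s\,2^{b-2}}{b},\qquad \rho_{d+1}\le t\,(l+2^{b-1}).
$$

*Proof.* Let $Q=2^{6s}$. The set of positions is $[Q]\times[l]$, and $\{y\}\times[l]$ is called *block $y$*. Independently for each $j\in[t]$, form $F_j\subseteq[Q]$ by including each element independently with probability $1/d$. Let $\mathbf g_j$ be uniformly random on $F_j\times[b]$ and zero elsewhere.

For $\mathbf v\in\mathbb F_2^l$, let $F_j\otimes\mathbf v$ be the vector that equals $\mathbf v$ on each block in $F_j$ and vanishes on the other blocks. Write $\mathbf e_i$ for the unit vectors. The rows of $H$ are the vectors $\mathbf g_j$ and the *links*
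$$F_j\otimes(\mathbf e_i+\mathbf e_{i+1}),\qquad j\in[t],\ 1\le i<l .$$
Our code is the null space of $H$. It is nonzero, since $H$ has $tl<Ql$ rows.

*Step 1: the upper bounds.* Consider the following property.

(P) For every $T\subseteq[Q]$ with $1\le|T|\le d$, there are $j$ and $y$ such that $F_j\cap T=\{y\}$ and $\mathbf g_j$ has odd weight on block $y$.

If $|T|=i$, a given $j$ works with probability $\frac{i}{2d}(1-\frac1d)^{i-1}\ge\frac{i}{2ed}$. Hence (P) fails with probability at most
$$\sum_{i\ge1}\big(Qe^{-15s/e}\big)^i\le\sum_{i\ge1}e^{-si}<\tfrac12 .$$

Assume (P), and let $1\le|\mathcal S|\le d$. Apply (P) to the set $T$ of blocks that meet $\mathcal S$. If block $y$ is not contained in $\mathcal S$, then a link with index $j$ covers $\mathcal S$. This is always the case when $|\mathcal S|<l$, so $H$ has stopping distance at least $l$.

If block $y$ is contained in $\mathcal S$, let $\mathbf v$ be the sum of $\mathbf e_1$ and the restriction of $\mathbf g_j$ to that block. Then $\mathbf v$ has even weight and is supported in $[b]$. The vector $\mathbf g_j+F_j\otimes\mathbf v$ lies in the row space and covers $\mathcal S$. There are at most $t2^{b-1}$ vectors of this form. This proves both upper bounds. The minimum distance exceeds $d$, because no dual codeword covers the support of a codeword.

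*Step 2: the lower bound.* Let $M=\lfloor s2^{b-2}/b\rfloor$. Condition on the sets $F_j$, and fix the coefficients of $M$ linear combinations of the rows. On block $y$, each combination is a fixed vector of even weight plus the sum of some of the $\mathbf g_j$ with $y\in F_j$.

Call a combination a *candidate* if this sum is nonempty and the combination has weight at most one on the first $b-1$ positions of the block. Only candidates can cover the block. Their expected number is at most $Mb\,2^{1-b}\le s/2$. So with probability at least $1/2$ there are at most $s$ of them.

The parities on block $y$ of the vectors $\mathbf g_j$ with $y\in F_j$ are independent uniform bits. They are also independent of the entries in the first $b-1$ positions. Requiring a candidate to have even weight on the block is one homogeneous linear equation in these bits. Therefore, with probability at least $2^{-s-1}$, none of the $M$ combinations covers block $y$.

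These events are independent for different blocks. By the union bound over the coefficients, the probability that some $M$ dual codewords cover all blocks is at most
$$2^{tlM}\exp\big(-2^{5s-1}\big)<\tfrac12 .$$
Here we used $tlM\le30s^42^s\le30\cdot2^{3s}$ and $2^{5s-1}\ge128\cdot2^{3s}$. Thus some outcome satisfies both (P) and $\rho_{l+1}\ge M+1$. ∎

We can now describe all hierarchies.

**Theorem 1.** *Let $d\ge4$. The hierarchy of every binary linear code of minimum distance $d$ is a sequence satisfying*
$$1\le a_1\le a_2\le\dots\le a_d,\qquad a_l\le2^{l-1}a_1\quad(1\le l\le d). \tag{2}$$
*Conversely, for every real sequence satisfying (2), there is a binary linear code $\mathcal C$ of minimum distance $d$ and length $2^{O(da_1)}$ with*
$$a_l\le\rho_l(\mathcal C)\le150\,d^4a_l\qquad(1\le l\le d).$$

*Proof.* The first statement follows from (1). For the converse, let $s=\lceil4da_1\rceil$, so that $t=30ds\le150d^2a_1$. For $1\le i<d$, put $b_i=\max\{1,\lceil\log_2(a_{i+1}/a_1)\rceil\}$. By (2),
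$$b_i\le i,\qquad a_{i+1}/a_1\le2^{b_i}\le2a_{i+1}/a_1 .$$
Let $\mathcal C_i$ be the code of Lemma 2 with $l=i$ and $b=b_i$. Let $\mathcal C$ be the direct sum of $\mathcal C_1,\dots,\mathcal C_{d-1}$ and the repetition code of length $d$. Its minimum distance is $d$.

By Lemmas 1 and 2, $\rho_{i+1}(\mathcal C)\ge s2^{b_i-2}/b_i\ge a_{i+1}$. Also, $\rho_1(\mathcal C)=\rho_2(\mathcal C)\ge a_1$.

If $l\le i$, then $\rho_l(\mathcal C_i)\le td$. If $l>i$, then
$$\rho_l(\mathcal C_i)\le t(d+2^{b_i-1})\le t(d+a_l/a_1).$$
In both cases $\rho_l(\mathcal C_i)\le(d+1)\,t\,a_l/a_1$. The repetition code needs only the $d-1\le t$ rows $\mathbf e_j+\mathbf e_{j+1}$. Lemma 1 now gives $\rho_l(\mathcal C)\le d^2t\,a_l/a_1\le150d^4a_l$. ∎

**Corollary 1.** *For $l\ge4$, the supremum of $\rho_{l+1}/\rho_l$ over binary linear codes of minimum distance greater than $l$ lies between $2^l/(120\,l^3)$ and $2^l$.*

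*Proof.* Use Lemma 2 with $b=d=s=l$, and (1). ∎

## III. Asymptotically Good Codes

The codes of Section II are much longer than their minimum distance. In this section, we obtain a jump in codes of length $O(d)$.

The first lemma combines the standard expansion argument (cf. [11]) with a folklore device for making a matrix nonsingular.

**Lemma 3.** *For every $0<\eta<1$ there is $0<\alpha<1$ such that, for all large $N$, some $\lfloor\eta N\rfloor\times N$ binary matrix has independent rows and stopping distance greater than $\alpha N$.*

*Proof.* Let $M=\lfloor\eta N\rfloor$. In each column, pick eight rows independently and uniformly, and put ones there. If a set of $i$ columns has fewer than $5i$ nonzero rows, then at least $3i$ of its $8i$ picks repeat an earlier pick. The probability that this happens for some set of $i$ columns is at most
$$(eN/i)^i\,2^{8i}\,(8i/M)^{3i}.$$
For small $\alpha$, this is at most $3^{-i}$ whenever $i\le\alpha N$. So we can fix a matrix in which any $i\le\alpha N$ columns have at least $5i$ nonzero rows. These columns contain at most $8i$ ones, and hence at least $2i$ rows of weight one.

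For $j=1,\dots,M$ in turn, reset the entry $(j,j)$ so that the $j$-th leading principal minor equals $1$. This is possible because the cofactor of that entry is the preceding minor. The rows are now independent. At most one entry of each column has changed, so at least $i$ of the $2i$ rows still have weight one. ∎

Suppose that the null space of a matrix $H$ has no nonzero word of weight below $l$. Denote by $\sigma_l(H)$ the least number of vectors in the row space of $H$ that together cover all nonempty sets of size below $l$. The next lemma allows us to ignore both the rate and the dependencies among the rows of $H$.

**Lemma 4.** *Fix $0<R<1$ and $\Gamma\ge1$, and let $d$ be sufficiently large. Suppose that $H$ has at most $\Gamma d$ rows and at most $\Gamma d$ columns, and that its null space has no nonzero word of weight below $d$. Then there is an $[n,k,d]$ code with $n=O_{R,\Gamma}(d)$ and $k\ge Rn$ such that, for all $l\le d$,*
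$$\sigma_l(H)\le\rho_l\le\sigma_l(H)+n .$$
*Moreover, $\rho_l=n-k$ for every $l\le d$ that does not exceed the stopping distance of $H$.*

*Proof.* Let $B$ be the matrix of Lemma 3 with $\eta=(1-R)/2$ and $N=\lceil(\Gamma+1)d/\min\{\alpha,\eta\}\rceil$. Choose $P$ with as many rows as $H$, such that the rows of $P$ and $B$ together are independent. Let $T$ have the rows $\mathbf e_j+\mathbf e_{j+1}\in\mathbb F_2^d$, $j<d$. Take the null space of
$$H'=\begin{pmatrix}H&P&0\\0&B&0\\0&0&T\end{pmatrix}.$$
The rows of $H'$ are independent, and there are at most $2\eta N\le(1-R)n$ of them.

A set of size below $d$ that meets the second or third group of columns is covered by a row of $B$ or $T$. It follows that the minimum distance is at least $d$, and the third group supports a codeword of weight $d$. It also follows that $H'$ and $H$ have the same stopping sets of size below $d$, which gives the last claim.

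The row space of $H'$, restricted to the first group, is the row space of $H$. This gives $\rho_l\ge\sigma_l(H)$. For the upper bound, lift $\sigma_l(H)$ covering vectors to the row space of $H'$ and adjoin them to $H'$. ∎

**Theorem 2.** *Let $0<R<1$ and $\Lambda>1$. There is $c>0$ such that, for all sufficiently large $l$ and every integer $d$ with $l<d\le\Lambda l$, some binary linear $[n,k,d]$ code with $k\ge Rn$ and $l\ge cn$ satisfies*
$$\rho_1=\rho_2=\dots=\rho_l=n-k,\qquad\rho_{l+1}\ge2^{cn}.$$

We build a matrix with exponentially many stopping sets of size $l$ that share a large common part. A covering vector must almost vanish on that part. This forces it to have many ones elsewhere, and it then meets most of the sets more than once.

*Proof.* Let $\alpha$ be given by Lemma 3 for $\eta=1/2$. Define the constants
$$q=\lceil8\Lambda/\alpha\rceil,\qquad K=4q+8,\qquad w=K+2^K .$$
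Write $l=mw+p$ with $1\le p\le w$. Then $l\le m2^{K+2}$, and so
$$q2^{K-1}\ge w,\qquad \alpha m\cdot q2^{K-1}\ge\Lambda l\ge d. \tag{3}$$

*Step 1: the construction.* Let $A$ be the $\lfloor m/2\rfloor\times m$ matrix of Lemma 3. Let $\mathcal U$ be the space of binary $m\times K$ matrices $u=(u_{i\kappa})$ with $Au=0$. We write $u_i$ for the $i$-th row of $u$.

There are linear forms $\varphi_{ij}(u)$, $i\in[m]$, $j\in[q]$, with the following property.

(Q) For every nonzero $\lambda\in\mathbb F_2^{m\times q}$ and every $I\subseteq[m]$ with $|I|\le m/4$, some $u\in\mathcal U$ has $u_i=0$ for all $i\in I$ and $\sum_{i,j}\lambda_{ij}\varphi_{ij}(u)=1$.

Indeed, the matrices in $\mathcal U$ that vanish on $I$ form a space of dimension at least $Km/4=(q+2)m$. Uniformly random forms therefore violate (Q) with probability at most $2^{qm}2^m2^{-(q+2)m}<1$.

The positions are divided into a *root* of size $p$ and $m$ *cells*. Each cell consists of a *core* of size $K$ and $q$ *petals* of size $2^K$. Take $x\in\mathbb F_2$, $u\in\mathbb F_2^{m\times K}$ and $y\in\mathbb F_2^{m\times q}$ with $\sum_jy_{ij}=x$ for every $i$. Define the word $\mathbf c(x,u,y)$ as follows:

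- every position of the root holds $x$;
- the core of cell $i$ holds the bits $x+u_{i\kappa}$, $\kappa\in[K]$;
- petal $j$ of cell $i$ holds the bits $y_{ij}+\langle\mathbf v,u_i\rangle$, $\mathbf v\in\mathbb F_2^K$.

Let $\mathcal L_i$ be the linear code obtained by restricting these words to the root and cell $i$. If $u_i\ne0$, every petal of cell $i$ has weight $2^{K-1}$. If $u_i=0$ and $x=1$, the core and at least one petal consist of ones. By (3), the weight in cell $i$ is therefore
$$\text{at least }q2^{K-1}\text{ if }u_i\ne0,\qquad\text{and at least }w\text{ if }x=1. \tag{4}$$

We also regard $x$, $u_{i\kappa}$ and $y_{ij}$ as linear forms on arbitrary words. Here $x$ is the first bit of the root, $u_{i\kappa}$ is $x$ plus the corresponding core bit, and $y_{ij}$ is the petal bit at $\mathbf v=\mathbf 0$. The matrix $H$ has rows of three types:

1. all words of $\mathcal L_i^\perp$, extended by zeros, for $i\in[m]$;
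2. the entries of $Au$;
3. the forms $y_{ij}+\varphi_{ij}(u)$.

It has $O(l)$ rows and columns. A word in its null space has the form $\mathbf c(x,u,y)$ with $u\in\mathcal U$ and $y_{ij}=\varphi_{ij}(u)$. If $u=0$, then $y=0$ and $x=0$. Otherwise, more than $\alpha m$ rows of $u$ are nonzero, and the weight is at least $d$ by (3) and (4).

*Step 2: the stopping distance of $H$ is at least $l$.* Let $\mathcal S$ be a stopping set, and let $z\in\mathcal S$ lie in the root or in cell $i$. Then some word of $\mathcal L_i$ is supported in $\mathcal S$ and has a one at $z$. Otherwise, by the duality of shortening and puncturing, a word of $\mathcal L_i^\perp$ would meet $\mathcal S$ only in $z$. We use this observation in three cases.

- Suppose that $\mathcal S$ meets the root. For every $i$, it contains the support of a word of $\mathcal L_i$ with $x=1$. By (4), $|\mathcal S|\ge p+mw=l$.
- Suppose that $\mathcal S$ misses the root but contains the $\kappa$-th position of some core. By the rows of type 2, the cells whose $\kappa$-th core position lies in $\mathcal S$ form a stopping set of $A$. There are thus more than $\alpha m$ such cells. For each of them, $\mathcal S$ contains the support of a word of $\mathcal L_i$ with $x=0$ and $u_{i\kappa}=1$. By (3) and (4), $|\mathcal S|\ge d$.
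- Suppose that $\mathcal S$ lies within the petals. It contains the support of a nonzero word of some $\mathcal L_i$ with $x=0$ and $u_i=0$, and hence a whole petal. The row of type 3 for that petal covers $\mathcal S$, a contradiction.

*Step 3: sets of size $l$.* Let $\mathcal S$ consist of the root, all cores, and one petal from each cell, chosen independently and uniformly. Then $|\mathcal S|=l$, and $\mathcal S$ is the support of a word $\mathbf c(1,0,y)$. Such a word is orthogonal to the rows of types 1 and 2.

Let $\mathbf h$ be a linear combination of rows that covers at least one set of this form. The array $\lambda$ of its coefficients on the rows of type 3 must be nonzero. Let $I$ be the set of cells on which $\mathbf h$ is nonzero.

Suppose that $|I|\le m/4$, and take $u$ as in (Q). The word $\mathbf c(0,u,0)$ vanishes on the root and on the cells in $I$, so it is orthogonal to $\mathbf h$. But it is also orthogonal to the rows of types 1 and 2, so its inner product with $\mathbf h$ equals $\sum\lambda_{ij}\varphi_{ij}(u)=1$. This contradiction shows that $|I|>m/4$.

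The vector $\mathbf h$ has at most one nonzero entry in the union of the cores. Hence it is nonzero on a petal in more than $m/4-1$ cells. In each of these cells, independently, $\mathbf h$ meets the chosen petal with probability at least $1/q$. If $\mathbf h$ covers $\mathcal S$, this happens at most once. Therefore
$$\mathsf P\{\mathbf h\text{ covers }\mathcal S\}\le m\,(1-1/q)^{m/4-2}.$$
It follows that $\sigma_{l+1}(H)\ge2^{\Omega(l)}$. Lemma 4 completes the proof. ∎

## IV. Jumps of Nearly Maximal Height

The exponent in Theorem 2 is small. By (1), an asymptotically good code has $\rho_d\le2^{d+o(d)}$. We now show that a single step can come arbitrarily close to this exponent.

**Theorem 3.** *Let $0<R<1$ and $\varepsilon>0$. There is $c>0$ such that, for infinitely many $d$, some binary linear $[n,k,d]$ code with $k\ge Rn$ and $d\ge cn$ satisfies*
$$\rho_{d-1}\le2^{\varepsilon d},\qquad\rho_d\ge2^{(1-\varepsilon)d}.$$

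For these codes, $2^{\varepsilon d}$ rows fixed in advance, as in [7], remove every stopping set of size at most $d-2$. Yet no way of completing the matrix improves the exponent given by uniformly random rows by more than about $\varepsilon d$.

The sets that are hard to cover come from an algebraic geometry code. Such codes were used in [12], by a different construction, to obtain exponentially many words of minimum weight. We use their large dual distance together with their multiplication property, as in secret sharing [13].

*Proof.* Let $D\ge4$ be a power of two with $4/D<\varepsilon$ and $h_2(1/D)<\varepsilon$, where $h_2$ is the binary entropy function. Put
$$\gamma=\frac1{4D^2},\qquad q=2^\beta,\qquad\Delta=D\beta+6\beta^2,\qquad t=D(\Delta+2).$$
Here $\beta$ is a fixed even integer, so large that $\sqrt q-1>1/\gamma$ and $(t/q)^\gamma\le1/4$.

By [14], there are curves over $\mathbb F_q$ of genus $g\to\infty$ with $l+1$ rational points, where $l/g\to\sqrt q-1$. Take one with $l$ large, so that $g\le\gamma l$, and set $d=l+1$.

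Fix a rational point. Let $\mathcal A_\nu\subseteq\mathbb F_q^l$ consist of the values, at the other rational points, of the functions with a pole of order at most $\nu$ at the fixed point and no other pole. For $2g-2<\nu<l$, a nonzero word of $\mathcal A_\nu$ has at most $\nu$ zeros, and the dual distance of $\mathcal A_\nu$ is at least $\nu-2g+2$ [15, Section 2.2].

Let $z=\lceil\gamma l\rceil$, $\nu=z+2g$, $\mathcal A=\mathcal A_\nu$ and $\mathcal B=\mathcal A_{D\nu}$. For large $l$ we have $D\nu+1\le l/D$. Consequently:

- (a) any $z$ coordinates of a uniformly random word of $\mathcal A$ are independent and uniform;
- (b) if $\mathbf a\in\mathcal A$ and $f\in\mathbb F_q[Y]$ has degree below $D$, then $(f(a_i))_i\in\mathcal B$;
- (c) any $\lfloor l/D\rfloor$ coordinates determine a word of $\mathcal B$.

*Step 1: the construction.* The set of positions is $[l]\times\mathbb F_q$, and $\{i\}\times\mathbb F_q$ is called *cell $i$*. For $\mathbf a\in\mathcal A$, let $\mathcal S_{\mathbf a}=\{(i,a_i):i\in[l]\}$.

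Let $\mathrm{Tr}$ be the trace from $\mathbb F_q$ to $\mathbb F_2$. Let $\mathcal E$ be the space of vectors $(i,y)\mapsto\mathrm{Tr}\,f_i(y)$, with all $\deg f_i<D$, that have even weight on every $\mathcal S_{\mathbf a}$. Its dimension is at most $D\beta l$.

Let $M=6\beta l$, and let $s$ range over $D,2D,4D,\dots,q/2$. Fix binary $4s\beta\times M$ matrices $A_{s,i}$, $i\in[l]$, such that:

- (d) the map $\mathbf v\mapsto(A_{s,i}\mathbf v)_{i\in I}$ is onto whenever $|I|\le l/s$;
- (e) for $\mathbf v\ne\mathbf 0$, we have $A_{s,i}\mathbf v=\mathbf 0$ for fewer than $2l/s$ indices $i$.

Random matrices suffice. For each $s$, they violate (d) with probability at most $2^l2^{4\beta l-M}$, and (e) with probability at most $2^M2^l2^{-8\beta l}$. Both bounds equal $2^{l-2\beta l}$.

Now choose independent uniformly random binary matrices $G_{s,i}$ of size $q\times4s\beta$ and $G_0$ of size $ql\times M$. Let $\mathbf g_s(\mathbf v)$ be the vector that equals $G_{s,i}A_{s,i}\mathbf v$ on cell $i$. Let the rows of $H$ be a basis of the space of all vectors
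$$\mathbf h=\mathbf h_0+G_0\mathbf v_0+\sum_s\mathbf g_s(\mathbf v_s),\qquad\mathbf h_0\in\mathcal E,\quad\mathbf v_0,\mathbf v_s\in\mathbb F_2^M. \tag{5}$$
There are at most $2^{\Delta l}$ choices of the parameters in (5).

Let $\mathcal G$ be the event that any $2s$ rows of each $G_{s,i}$, and any $l$ rows of $G_0$, are linearly independent. For a given $i$, the first condition fails with probability at most $\sum_sq^{2s}q^{-4s}<1/2$. The second fails with probability at most $(eq)^lq^{-6l}<1/2$. By independence,
$$\mathsf P\{\mathcal G\}\ge2^{-l-1}. \tag{6}$$
On $\mathcal G$, the null space of $H$ has no nonzero word of weight below $d$.

*Step 2: sets of size below $l$.* Assume $\mathcal G$, and let $0<|\mathcal S|<l$. Call a cell *occupied* if it meets $\mathcal S$. Choose an occupied cell $i_0$ whose intersection $T$ with $\mathcal S$ is smallest, and view $T$ as a subset of $\mathbb F_q$.

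Suppose that $|T|=1$. Some cell is unoccupied. The indicator of the union of that cell and cell $i_0$ lies in $\mathcal E$ and covers $\mathcal S$.

Suppose that $2\le|T|\le D$. More than half of the cells are unoccupied, so we can choose a set $J$ of $\lfloor l/D\rfloor$ of them. By (c), some $\lambda\in\mathcal B^\perp$ is supported in $J\cup\{i_0\}$ and has $\lambda_{i_0}=1$. Choose $f$ of degree below $D$ whose value has trace one at one point of $T$ and is zero at the others. By (b), the vector $(i,y)\mapsto\mathrm{Tr}(\lambda_if(y))$ lies in $\mathcal E$. It covers $\mathcal S$.

Suppose that $|T|>D$. Choose $s$ with $s<|T|\le2s$, and let $J$ be the set of occupied cells. Then $|J|<l/s$. By $\mathcal G$, some vector $G_{s,i_0}\xi$ has weight one on $T$. By (d), some $\mathbf v$ has $A_{s,i_0}\mathbf v=\xi$ and $A_{s,i}\mathbf v=\mathbf 0$ for the other $i\in J$. Then $\mathbf g_s(\mathbf v)$ covers $\mathcal S$.

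In the last two cases, the covering vector depends only on $(i_0,T,J)$, and $|J|\le l/D$. Hence
$$\sigma_l(H)\le l^2+l\,2^q\,2^{h_2(1/D)\,l}. \tag{7}$$

*Step 3: sets of size $l$.* In this step we do not condition on $\mathcal G$. A vector in $\mathcal E$ covers no $\mathcal S_{\mathbf a}$. So fix parameters in (5) with $\mathbf v_0$ or some $\mathbf v_s$ nonzero. By (e), there is a fixed set $I$ of at least $(1-2/D)l$ cells on which the entries of $\mathbf h$ are independent uniform bits.

Let $X$ be the fraction of words $\mathbf a\in\mathcal A$ for which $\mathbf h$ covers $\mathcal S_{\mathbf a}$. Then $\mathsf E\{X^t\}$ is the probability that $\mathbf h$ covers $t$ independent random sets $\mathcal S_{\mathbf a^1},\dots,\mathcal S_{\mathbf a^t}$. Let $W_j$ be the number of positions of the $j$-th set that belong to an earlier set.

The $j$-th set has at least $|I|-W_j$ new positions in the cells of $I$, and $\mathbf h$ must have weight at most one on them. These groups of positions are disjoint for different $j$. Thus
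$$\mathsf E\{X^t\}\le\mathsf E\Big\{\prod_{j=1}^t(l+1)\,2^{W_j-|I|}\Big\}.$$
Given $\mathbf a^1,\dots,\mathbf a^{j-1}$, property (a) shows that $W_j\ge z$ has probability at most $2^l(t/q)^z\le2^{-l}$. Since $W_j\le l$, the conditional expectation of $2^{W_j}$ is at most $2^{z+1}$. Therefore
$$\mathsf E\{X^t\}\le\theta^t,\qquad\theta=(l+1)\,2^{z+1-(1-2/D)l}.$$

By Markov's inequality, $X>2^{l/D}\theta$ has probability at most $2^{-tl/D}=2^{-(\Delta+2)l}$. The probability that this happens for some choice of the parameters is at most $2^{-2l}$, which is smaller than the bound in (6).

Hence some outcome satisfies $\mathcal G$ and has $X\le2^{l/D}\theta$ for every vector in the row space. Since $z\le l/D$, this outcome satisfies both (7) and
$$\sigma_{l+1}(H)\ge\frac{2^{(1-4/D)l}}{2l+2}.$$
The matrix $H$ has at most $ql$ rows and $ql$ columns. The theorem follows from Lemma 4 and the choice of $D$. ∎

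## V. Comparison of the Constructions

Table I collects the jumps obtained above, together with the known one for extended Hamming codes.

**Table I.** One step of the hierarchy

| Codes | Length | $\rho_l$ | $\rho_{l+1}$ |
|---|---|---|---|
| Extended Hamming, $l=3$ [9] | $2^{r-1}$ | $r$ | $2r-3$ |
| Corollary 1 | $l\,2^{6l}$ | $\le30\,l^3$ | $>2^{l-2}$ |
| Theorem 2 | $O(l)$ | $r$ | $2^{\Omega(n)}$ |
| Theorem 3, $l=d-1$ | $O_\varepsilon(l)$ | $\le2^{\varepsilon d}$ | $\ge2^{(1-\varepsilon)d}$ |

The constants $c$ in Theorems 2 and 3 are very small, so these theorems give no information about short codes such as those tabulated in [7]. We also do not know whether asymptotically good codes can have the long plateaus allowed by Theorem 1. For example, can $\rho_{\lceil d/10\rceil}$ and $\rho_d$ be exponential in $n$ with the same exponent?
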